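# The Limits of Linear Perturbations in Smoothed Online Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Rakhlin and Simchowitz reduced smoothed online learning with discontinuous losses to empirical risk minimization with an added linear term. Their regret is $T^{2/3}$ at best, although $\sqrt T$ is statistically possible. We determine how much of this gap can be closed. For losses that are $\beta$-Hölder in expectation, we show that every learner with this oracle and polynomially many loss evaluations suffers regret $\tilde\Omega(T^{2/(2+\beta)})$ and needs $\tilde\Omega(\epsilon^{-2/\beta})$ calls to reach average regret $\epsilon$. This holds for improper learners, on realizable problems of logarithmic dimension. The same bounds hold for planning in hybrid systems with degree-$r$ boundaries, with $\beta=1/r$. For prediction with degree-$r$ boundaries, the best linearly perturbed leader has regret $\tilde\Theta(T^{(r+1)/(r+2)})$ and oracle complexity $\tilde\Theta(\epsilon^{-(r+1)})$. After retuning, the original algorithm attains each of these rates.

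## 1 Introduction

Adding a random linear function to the cumulative loss is one of the simplest ways to turn an offline optimizer into an online learner. It gives $\sqrt T$ regret for linear losses (Kalai and Vempala, 2005), and even for nonconvex Lipschitz losses (Agarwal et al., 2019; Suggala and Netrapalli, 2020).

Block, Rakhlin and Simchowitz (2023), henceforth BRS, extended the method to losses with jumps, such as those arising from piecewise affine models and contact dynamics. Noise in the data makes these losses Hölder continuous in expectation. BRS showed that this property, together with a bracketing condition, suffices for a lazy form of Follow-the-Perturbed-Leader (FTPL) to have low regret.

Their rates, however, are much slower than the $\sqrt T$ of inefficient algorithms, and they come without lower bounds. The oracle complexity $\epsilon^{-2}$ is called optimal only by comparison with a learner that has $\sqrt T$ regret and makes one call per round. BRS also point out that the lower bound of Hazan and Koren (2016) covers neither their oracle nor improper learners. The slow rates could thus be due to the analysis, the algorithm, or the oracle.

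We find the exact exponents. Each entry below gives regret and then oracle complexity.

| Setting | BRS | Tight rate | Lower bound applies to |
|---|---|---|---|
| $\beta$-Hölder in expectation | $T^{\frac{4-2\beta}{4-\beta}}$, $\epsilon^{-2/\beta}$ | $T^{\frac{2}{2+\beta}}$, $\epsilon^{-2/\beta}$ | all learners with the oracle |
| Planning, degree $r$ | $T^{\frac{4r-2}{4r-1}}$, $\epsilon^{-2r}$ | $T^{\frac{2r}{2r+1}}$, $\epsilon^{-2r}$ | all planners with the oracle |
| Prediction, degree $r$ | $T^{\frac{4r-2}{4r-1}}$, $\epsilon^{-2r}$ | $T^{\frac{r+1}{r+2}}$, $\epsilon^{-(r+1)}$ | all linearly perturbed leaders |

(The BRS planning entry is their Theorem 1 with $\beta=1/r$.) Our results are as follows.

- In Section 3, we determine the whole tradeoff between regret and oracle calls under the general hypotheses of BRS. In particular, $T^{2/3}$ cannot be improved for losses that are Lipschitz in expectation, even with unlimited oracle calls. Such losses are therefore strictly harder than Lipschitz losses.
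- In Section 4, we construct polynomially smooth distributions that concentrate near algebraic hypersurfaces. We use them to bound the regret of every linearly perturbed leader from below on an explicit one-parameter class. A new stability argument gives the matching upper bound.
- In Section 5, we realize the hard instance of Section 3 as a planning problem with two modes and three steps. For affine boundaries, this also determines the dependence on the smoothness and Lipschitz parameters.

Related work is discussed in Appendix A, and the proofs follow it.

## 2 Formal Setting and Notation

In round $t\le T$, the learner plays $\theta_t\in\Theta\subset\mathbb R^d$, observes a context $z_t$, and pays $\ell(\theta_t,z_t)\in[0,1]$. Write $L_t(\theta)=\sum_{s\le t}\ell(\theta,z_s)$ and $\mathrm{Reg}_T=\sum_t\ell(\theta_t,z_t)-\inf_\theta L_T(\theta)$. Given the earlier contexts, the law of $z_t$ belongs to a class $\mathcal M$. In both our upper and lower bounds, the contexts are independent of the learner's internal randomness.

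**Definition 2.1.** Let $\beta\in(0,1]$. A problem is *$(\alpha,\beta)$-regular*, with diameter $D$ and bracketing number $\mathcal N$, if $\Theta$ has $\ell_1$ diameter at most $D$ and there are pseudo-metrics $\rho(\cdot,\cdot,z)\le1$ such that:

1. $|\ell(\theta,z)-\ell(\theta',z)|\le\rho(\theta,\theta',z)$.
2. $\bar\rho(\theta,\theta'):=\sup_{\nu\in\mathcal M}\mathbb E_\nu\,\rho(\theta,\theta',z)\le\alpha\|\theta-\theta'\|_1^\beta$.
3. $\Theta$ is covered by $\mathcal N$ sets $\mathcal B_i$, with centers $\theta^i$, such that $\mathbb E_\nu\sup_{\theta\in\mathcal B_i}\rho(\theta,\theta^i,z)\le1/T$ for all $\nu\in\mathcal M$.

These are the hypotheses of Theorem 1 of BRS. They state the first in expectation, but their proof uses the pointwise form and their applications verify it. We also recall their notion of smoothness.

**Definition 2.2.** Let $\mathrm{coeff}_r(q)$ be the Euclidean norm of the degree-$r$ coefficients of a polynomial $q$. A law is *$(\sigma,r)$-smooth* if $\mathbb P(|q(z)|\le\epsilon)\le\epsilon^{1/r}/\sigma$ for all $\epsilon>0$ and all degree-$r$ polynomials with $\mathrm{coeff}_r(q)=1$.

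For $r=1$, this is directional smoothness up to a factor of two.

**Definition 2.3.** The *linear ERM oracle* takes observed contexts $z_i$, real weights $w_i$, and a vector $v\in\mathbb R^d$. It returns the lexicographically first minimizer over $\Theta$ of
$$\sum_i w_i\,\ell(\theta,z_i)-\langle v,\theta\rangle .$$
An *$(S,Q)$-learner* knows $\Theta$, may randomize, and has unlimited computation. It accesses $\ell$ through at most $Q$ evaluations at arbitrary arguments, and through any number of oracle calls in each of at most $S$ adaptively chosen rounds.

In classification problems the learner may be improper. It then sees the current covariate first, may submit it to the oracle with either label, and may predict any label.

A *linearly perturbed leader* with epoch length $n$ plays, in each round $t$ of epoch $\tau$, the oracle's minimizer of $L_{(\tau-1)n}(\theta)-\langle v_t,\theta\rangle$. The vector $v_t$ may be random and may depend on the history in any way. *Lazy FTPL*, which is Algorithm 2 of BRS, takes $v_t=\eta\xi$, where $\xi$ is drawn once per epoch with independent standard exponential coordinates. For upper bounds we assume, as BRS do, that minimizers exist.

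The oracle definition in BRS formally admits arbitrary functionals, but their Theorems 1–4 use only the oracle above. We make no claim about nonlinear perturbations or about optimization over synthetic contexts.

**Notation.** Constants $c,C>0$ depend at most on $r$. We write $1\le S\le T$ for the oracle budget and set
$$R_\beta(\alpha,T,S)=\min\Big\{T,\ (\alpha T)^{\frac2{2+\beta}}+\alpha TS^{-\beta/2}\Big\},\qquad P_r(T,S)=T^{\frac{r+1}{r+2}}+TS^{-\frac1{r+1}}.$$

## 3 Linear Oracles and Nested Convex Layers

Our first result places no restriction on how the oracle's answers are used.

**Theorem 1.** *For all $T,S,Q$ there is $d=O(\log(2T+Q))$ with the following property. For every $\beta\in(0,1]$, every $\alpha\ge2d/T$, and every possibly improper $(S,Q)$-learner, there is a realizable $(\alpha,\beta)$-regular classification problem in $\mathbb R^d$, with $D=2\sqrt d$ and $\mathcal N\le2^d$, on which*
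$$\mathbb E[\mathrm{Reg}_T]\ \ge\ \tfrac1{80}\,R_\beta\big(\tfrac{\alpha}{2d},T,S\big).$$
*With unlimited evaluations, the halving algorithm makes at most $d$ mistakes on the same problem.*

In particular, average regret $\epsilon<1/80$ requires $S\ge(\alpha/(160d\epsilon))^{2/\beta}$.

The proof is in Appendix B. We place about $\delta^{-2}$ layers in the unit ball. Any two are $\delta$-separated, yet the convex hull of each contains all the later ones. The later layers are also indistinguishable from the current layer on the data seen so far. No linear term or reweighting can then expose them, so the learner discovers at most one layer at a time.

Regularity allows the losses of different layers to differ by one with probability about $\alpha\delta^\beta$, and the adversary can discard a layer each time this happens. Equating $\alpha\delta^\beta T$ with $\delta^{-2}$ gives the exponent.

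Lazy FTPL attains the entire tradeoff.

**Theorem 2.** *For every $(\alpha,\beta)$-regular problem with $\alpha\ge1$, and every $S$, lazy FTPL can be tuned to make at most $S$ calls and satisfy*
$$\mathbb E[\mathrm{Reg}_T]\le\mathrm{poly}(d,D,\log\mathcal N)\cdot R_\beta(\alpha,T,S).$$

This improves the regret exponent of BRS whenever $\beta<1$. The proof, in Appendix C, uses their ingredients and solves their self-bounding inequality more tightly.

## 4 Perturbed Leaders and Polynomial Boundaries

We turn to the class in Theorem 3 of BRS. Here $\theta=(\theta_{\rm c},\theta_{\rm d})$, and $\theta_{\rm d}$ lists the coefficients of $J$ degree-$r$ polynomials $f_{\theta,j}$, each with $\mathrm{coeff}_r=1$. The loss is $g_k(\theta_{\rm c},z)$. The mode $k$ is determined by the signs of the $f_{\theta,j}(z)$, and each $g_k(\cdot,z)$ is 1-Lipschitz in $\ell_1$. Contexts are $(\sigma,r)$-smooth with $\sigma\le1$, and $\|z\|_\infty\le B$ with $B\ge1$.

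### 4.1 Smooth Distributions Near a Hypersurface

Under a bounded density, translating a boundary by $w$ changes the mode with probability $O(w)$. For lower bounds we need smooth laws under which this probability is about $w^{1/r}$. Define
$$f_0(x,y)=y-x_1x_2\cdots x_r\qquad\text{on }\mathbb R^{r}\times\mathbb R.$$

**Lemma 4.1.** *Let $0<\omega\le1/2$, and let the following be independent:*

- *$x$, uniform on $[0,1]^r$, and $\zeta$, uniform on $[-1,1]^{r+1}$;*
- *$u\in[-3,3]$, with $\mathbb P(|u-u_0|\le s)\le As^{1/r}$ for all $u_0$ and all $s>0$;*
- *$v_1,\dots,v_l\in[-3,3]$, with densities at most $8$.*

*Put $Z=(x,\ x_1\cdots x_r+u)+\omega\zeta$. Then $|f_0(Z)-u|\le2^r\omega$, and $(Z,v)$ is $(\sigma,r)$-smooth with*
$$1/\sigma\le CA\sqrt{l+1}\,\log^{2r+1}(1/\omega).$$

Restricting a degree-$r$ polynomial to a degree-$r$ hypersurface can raise its degree to $r^2$. Our hypersurface is multi-affine, so the degree in each variable separately stays at most $r$. This suffices up to logarithms, as we show in Appendix D.

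### 4.2 The Exact Rate

**Theorem 3.** *Fix $r\ge1$. Let $T$ be sufficiently large, $n\le T$, and $S=\lceil T/n\rceil$. There is a problem of the above form on $\mathbb R^{r+2}$, with $J=1$, $B=4$ and $1/\sigma=O(\log^{2r+1}T)$, on which every linearly perturbed leader with epoch length $n$ has*
$$\mathbb E[\mathrm{Reg}_T]\ge c\,P_r(T,S).$$
*The only free parameter of the problem is the constant coefficient of the boundary.*

For $r=1$, even one-dimensional thresholds force regret $T^{2/3}$, whatever the law of the perturbation. The theorem concerns the method, since exponential weights is efficient on this small class. It uses the normalization of Theorem 3 of BRS, rather than the spherical normalization of their Corollary 4.1.

The proof is in Appendix E. A linearly perturbed leader always plays a vertex of the lower convex hull of the cumulative loss. A convex polygon with many sharp corners must be tall, so a constant fraction of the parameters are not vertices. The adversary penalizes the vertices and spares the rest.

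**Theorem 4.** *For every problem of the above form and every $S$, lazy FTPL can be tuned to make at most $S$ calls and satisfy*
$$\mathbb E[\mathrm{Reg}_T]\le\mathrm{poly}(d,D,J,B)\,\sigma^{-1}\log(2T)\cdot P_r(T,S).$$

For $r\ge2$ this is better than Theorem 1 permits for general regular problems with $\beta=1/r$. The gain arises because each context cuts the parameter space along hyperplanes. Smoothness controls the hyperplanes close to the current leader, and the perturbation controls crossings of the distant ones. The proof, in Appendix C, uses no bracketing.

## 5 Lower Bounds for Multi-Step Planning

In the planning model of BRS, the learner chooses a plan $\bar u_{1:H}$ from a given set. The system evolves by
$$u_h=\bar u_h+\zeta^u_h,\qquad x_{h+1}=g_{h,k}(x_h,u_h)+\zeta^x_h .$$
The mode $k\in[K]$ maximizes a degree-$r$ polynomial score of $(x_h,u_h)$. The assumptions are these:

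- The scores have unit coefficient vectors, and their top-degree parts are $\gamma$-separated.
- For each fixed mode sequence, the state trajectory is $L$-Lipschitz in the plan.
- States and inputs have $\ell_1$ norm at most $D$, and the loss is a bounded 1-Lipschitz function of the trajectory.
- The initial state and each pair $(\zeta^x_h,\zeta^u_h)$ are conditionally $(\sigma,r)$-smooth.

An $(S,Q)$-planner sees all the noise after each round. It accesses the dynamics through $Q$ simulator evaluations and, in $S$ rounds, through the linear ERM oracle.

**Theorem 5.** *Fix $r\ge1$. For all $T,S,Q$ there is $\Lambda=O(\log^{2r+3}(2T+Q))$ with the following property. For every $L\ge1$, every $\sigma\le1/\Lambda$, and every $(S,Q)$-planner, there is an instance on which*
$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{80}\,R_{1/r}\Big(\frac{L^{1/r}}{\Lambda\sigma},T,S\Big).$$
*The instance has $H=3$, $K=2$ and $\gamma\ge1$, and its dimension and $D$ are $O(\log(2T+Q))$. Its dynamics and cost do not change between rounds, and some plan has zero loss.*

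BRS show in their Appendix H that planning problems are $(\alpha,1/r)$-regular with $\alpha=\mathrm{poly}(D,H,K,1/\gamma)\,L/\sigma$. They also bound $\log\mathcal N$ by a polynomial in the dimension, $H$ and $K$, up to logarithms. Theorem 2 therefore matches Theorem 5 in $T$, $S$ and $\sigma$ for every $r$, and also in $L$ when $r=1$.

For affine boundaries, their regret bound $(LT/\sigma)^{2/3}$ is thus optimal, and the optimal oracle complexity is $\tilde\Theta\big((L/(\sigma\epsilon))^2\big)$. Theorem 4 of BRS states the smaller quantity $(L/\sigma)^{2/3}\epsilon^{-2}$, so its dependence on $L/\sigma$ needs correction. The tuning $n=\sqrt\eta$ used there omits a factor $\alpha^2$ from their condition relating $\eta$ and $n^2$.

The proof of Theorem 5 is in Appendix F. The main obstacle is that input noise could blur the closely spaced layers. We encode each layer in the residues of its coordinates, which survive a periodic noise of bounded density.

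## A Related Work

**Oracle lower bounds.** The idea of a chain of hidden leaders, each useful for one phase, comes from Hazan and Koren (2016). The smoothed lower bounds of Block et al. (2022) and Haghtalab et al. (2022) build on their result. Agarwal et al. (2019) showed that a linear term defeats it.

Attias et al. (2026) prove a lower bound of order $T/S$ for $S=o(\sqrt T)$ calls to an unperturbed ERM oracle. Wu (2026) proves that polynomially many weighted ERM calls cannot avoid $\sqrt{T\log N}$ mistakes in transductive learning with $N$ hypotheses, when $\log N$ is a power of $T$. Wu also hides one class behind another and compares the learner with a reference execution. Weibel et al. (2026) and Aggarwal (2026) prove lower bounds for projection-free learning with convex losses. The latter includes a $T/\sqrt S$ term that, like ours, comes from phases without a new oracle answer. Theorem 1 differs in forcing regret polynomially larger than $\sqrt T$, despite linear perturbations, with logarithmic dimension and entropy.

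**Smoothed online learning.** If all context laws have density at most $1/\sigma$ with respect to one base measure, then Voitovych et al. (2026) obtain regret of order $\sqrt{T/\sigma}$ for VC classes by randomly reweighting past data. Our oracle allows such reweighting. Theorem 1 shows that this rate does not extend to the hypotheses of BRS.

**Convex geometry.** Ambrus et al. (2021) use concentric shells with quadratically small gaps to build separated sets with many convex layers. Lemma B.1 uses the same geometry and adds a residue code, which supplies many disjoint candidates for each layer. The vertex count in Appendix E is a variant of Jarník's (1926) argument for convex lattice polygons.

## B Proof of Theorem 1

Set $M=8T(Q+T)$, $k=\lceil\log_2(4TM)\rceil$ and $d=3k$. The construction depends on positive integers $N,b$ and a probability $p$, with $Nb\le pT$. Put
$$\delta=\frac1{2d\sqrt N},\qquad \varrho_j^2=1-\frac j{2N}\quad(0\le j\le N+1).$$

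### B.1 The Layers

A *codeword* is a triple $c=(l,a,s)\in\{0,\dots,N\}\times\{\pm1\}\times[M]$, and $l$ is its *level*. Identify the codewords with distinct elements of $\{0,1\}^k$, and split $\mathbb R^d$ into three blocks of $k$ coordinates. Let $\Theta_c$ be the set of $\theta$ with $\|\theta\|_2\le\varrho_l$ that have at least two blocks in $\delta(c+2\mathbb Z^k)$. The parameter space is the compact set $\Theta=\bigcup_c\Theta_c$.

Suppose $\theta\in\Theta_c$ and $\theta'\in\Theta_{c'}$ with $c\ne c'$. Some block satisfies the lattice condition for both points. Hence
$$\text{some coordinate of }\theta-\theta'\text{ is an odd multiple of }\delta.\tag{B.1}$$

**Lemma B.1.** *If $c$ has level $l$, then $\mathrm{conv}(\Theta_c)$ contains the centered Euclidean ball of radius $\varrho_{l+1}$.*

*Proof.* Fix a unit vector $v$, and let $i$ maximize $|v_i|$. For $j\ne i$, choose $|e_j|\le\delta$ so that coordinate $j$ of $\theta=\varrho_{l+1}v+e$ satisfies the lattice condition for $c$. Then choose $e_i$ so that $\langle e,v\rangle=0$.

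This gives $|e_i|\le(d-1)\delta$, so $\|e\|_2^2\le d^2\delta^2\le1/(2N)$ and $\|\theta\|_2\le\varrho_l$. Only the block containing $i$ can violate the lattice condition. Thus $\theta\in\Theta_c$ and $\langle\theta,v\rangle=\varrho_{l+1}$. Comparing support functions proves the claim. ∎

### B.2 The Game

Draw passwords $s_j\in[M]$, signs $a_j$, and signs $u_{j,i}$ independently and uniformly, for $j\in[N]$ and $i\in[b]$. The covariates are the pairs $(j,i)$, and $j$ is called the *phase*. The label of $(j,i)$ is $y_{j,i}=a_ju_{j,i}$.

A codeword $c=(l,a,s)$ is *valid* if $l\ge1$ and $s=s_l$. Every $\theta\in\Theta_c$ predicts
$$F(c,(j,i))=\begin{cases}y_{j,i}&\text{if $c$ is valid and }l>j,\\ a\,u_{j,i}&\text{if $c$ is valid and }l=j,\\0&\text{otherwise.}\end{cases}$$
The loss is the indicator that the prediction differs from the label. There is also a null context $\bot$, on which every prediction has loss zero. The codeword $(N,a_N,s_N)$ never errs, so regret equals total loss.

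Each round is independently *active* with probability $p$. Active rounds present the $Nb$ examples in lexicographic order until none remain. All other rounds present $\bot$.

**Lemma B.2.** *Every $(S,Q)$-learner has expected loss at least $\frac18\max\{N,(N-S)b\}$.*

*Proof.* Let each evaluation return the value of $F$, which only helps the learner. A proper learner can compute its own prediction with one more evaluation per round. It therefore suffices to treat improper learners with $Q+T$ evaluations. We fix the learner's randomness and enforce its budgets on every transcript.

The *current phase* is that of the latest covariate revealed, and is initially $0$. Let $F^{(j)}$ be obtained from $F$ by making all codewords of level above $j$ predict $0$. Then $F^{(j)}$ depends only on
$$s_1,\dots,s_j,\qquad a_1,\dots,a_{j-1},\qquad (u_{j',i})_{j'\le j,\ i\in[b]}.\tag{B.2}$$

*Step 1: in phase $j$, the ERM oracle gives the same answer under $F$ and $F^{(j)}$.* Take $\theta$ of level above $j$. Under either predictor, its predictions on phases $1,\dots,j$ equal those of some codeword $c'$ of level at most $j$. Indeed, we can take $c'=(j,a_j,s_j)$ or a codeword of level zero.

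By Lemma B.1, $\theta\in\mathrm{conv}(\Theta_{c'})$. The lexicographically first minimizer of $-\langle v,\cdot\rangle$ on this hull is an extreme point, so it lies in $\Theta_{c'}$. It differs from $\theta$ and has the same losses, so the oracle prefers it to $\theta$. Both answers therefore have level at most $j$, where the two objectives agree.

*Step 2: a reference execution.* Let $j^*$ be the phase in which the latest ERM call was made, initially $0$. In the reference execution, ERM calls are answered correctly and evaluations are answered using $F^{(j^*)}$. By Step 1, all answers so far are determined by the variables (B.2) with $j=j^*$.

An evaluation at $(l,a,s)$ is answered incorrectly only if $l>j^*$ and $s=s_l$. For $l>j^*$, changing $s_l$ leaves the reference transcript so far unchanged. This event thus has conditional probability at most $1/M$. The real and reference executions differ with probability at most $(Q+T)/M=1/(8T)$.

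*Step 3: mistakes in the reference execution.* Call the example $(j,i)$ *blind* if $i=1$, or if $j^*<j$ when its label is predicted. In the first case flip $a_j$, and in the second flip $u_{j,i}$. The flip changes the label and leaves the preceding transcript unchanged. A blind example therefore causes a mistake with conditional probability at least $1/2$.

A binomial median is at least the floor of the mean. So all $Nb$ examples appear with probability at least $1/2$, independently of the hidden variables. In that case at least $N$ examples are blind. Moreover, at least $N-S$ phases contain no ERM call, and all their examples are blind.

The reference execution thus has expected loss at least $\frac14\max\{N,(N-S)b\}$. Passing to the real execution subtracts at most $1/8$. ∎

### B.3 Concluding the Proof

**Lemma B.3.** *Let $\bar\alpha T\ge1$ and $p(N)=\min\{1,\bar\alpha N^{-\beta/2}\}$. There are $N,b$ such that the game with $p=p(N)$ forces expected loss at least $R_\beta(\bar\alpha,T,S)/80$.*

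*Proof.* The number $N_0=\min\{T,(\bar\alpha T)^{2/(2+\beta)}\}$ is at least $1$ and satisfies $p(N_0)T=N_0$. Taking $N=\lfloor N_0\rfloor$ and $b=1$ in Lemma B.2 gives loss at least $N_0/16$.

If $2S\le N_0$, we may instead take $N=2S$ and $b=\lfloor p(N)T/N\rfloor\ge1$. This gives loss at least $p(2S)T/32$. If $2S>N_0$, then $p(2S)T\le N_0$. In either case, some choice gives $\frac1{32}\max\{N_0,p(2S)T\}$. Finally, $R_\beta(\bar\alpha,T,S)\le N_0+\sqrt2\,p(2S)T$. ∎

*Proof of Theorem 1.* Apply Lemma B.3 with $\bar\alpha=\alpha/(2d)$, so that $p\le\alpha\delta^\beta$. By averaging, some fixed choice of the hidden variables forces the stated regret.

Let $\mathcal M$ consist of the laws that give $\bot$ mass at least $1-p$. Let $\rho(\theta,\theta',z)$ indicate that $z\ne\bot$ and that $\theta,\theta'$ have different codewords. By (B.1), $\bar\rho(\theta,\theta')\le\alpha\|\theta-\theta'\|_1^\beta$. The sets $\Theta_c$ are brackets of width zero, and there are at most $2^k$ of them. Halving over the codewords makes at most $k$ mistakes. ∎

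## C Proofs of Theorems 2 and 4

The contexts are independent of the perturbations, so using a single $\xi$ in all epochs does not change the expected regret. Fix an epoch with total loss $\tilde\ell$, and let $L$ be the cumulative loss before it. Put $G_\xi(\theta)=L(\theta)-\eta\langle\xi,\theta\rangle$. Let $\theta=\theta(\xi)$ minimize $G_\xi$, let $\theta^+$ minimize $G_\xi+\tilde\ell$, and set $g=\tilde\ell(\theta)-\tilde\ell(\theta^+)$. Optimality gives
$$0\le G_\xi(\theta^+)-G_\xi(\theta)\le g\le n.\tag{C.1}$$
The Be-the-Leader lemma (Kalai and Vempala, 2005) gives
$$\mathbb E[\mathrm{Reg}_T]\le\eta dD+\sum_{\rm epochs}\mathbb E g.\tag{C.2}$$

We use two elementary facts. First, translating $\xi$ by $v$ changes its law by at most $\|v\|_1$ in total variation. Second, if at most $n$ adapted variables $X_t\in[0,1]$ have conditional means at most $\mu$, then $e^x\le1+2x$ on $[0,1]$ yields
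$$\mathbb E\exp\Big(\sum_tX_t\Big)\le e^{2n\mu}.\tag{C.3}$$

The next lemma is Lemma E.1 of BRS, up to constants. We include a short proof.

**Lemma C.1.** $\mathbb E\|\theta-\theta^+\|_1\le d\sqrt{8D\,\mathbb Eg/\eta}$.

*Proof.* Fix $\kappa>0$. By (C.1) and the optimality of $\theta(\xi\pm\kappa e_i)$,
$$\theta_i(\xi-\kappa e_i)-\frac g{\eta\kappa}\le\theta_i^+\le\theta_i(\xi+\kappa e_i)+\frac g{\eta\kappa}.$$
The same bounds hold for $\theta_i(\xi)$ without the terms in $g$. The translation bound then gives $\mathbb E|\theta_i-\theta_i^+|\le2\kappa D+\mathbb Eg/(\eta\kappa)$. Optimize over $\kappa$ and sum over $i$. ∎

### C.1 Regular Problems

For each pair of brackets, let $X_t^{ij}$ be the supremum of $\rho(\cdot,\cdot,z_t)$ over $\mathcal B_i\times\mathcal B_j$. Its conditional mean is at most $\mu_{ij}=\bar\rho(\theta^i,\theta^j)+2/T$. By (C.3) and Jensen's inequality, with sums taken over the epoch,
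$$\mathbb E\max_{i,j}\Big(\sum_tX_t^{ij}-2n\mu_{ij}\Big)\le2\log\mathcal N.$$
If $(\theta,\theta^+)\in\mathcal B_i\times\mathcal B_j$, then $\mu_{ij}\le\alpha\|\theta-\theta^+\|_1^\beta+4/T$. Lemma C.1 and concavity now give
$$\mathbb Eg\le2\log\mathcal N+8+2n\alpha\,(8d^2D\,\mathbb Eg/\eta)^{\beta/2}.$$
It follows that
$$\mathbb Eg\le4\log\mathcal N+16+(4n\alpha)^{\frac2{2-\beta}}(8d^2D/\eta)^{\frac\beta{2-\beta}}.$$

Take $S'=\lfloor\min\{S,(\alpha T)^{2/(2+\beta)}\}\rfloor$, $n=\lceil T/S'\rceil$ and $\eta=\alpha T(S')^{-\beta/2}$. There are at most $S'$ epochs, and (C.2) is at most $\mathrm{poly}(d,D,\log\mathcal N)(S'+\eta)$. Since regret is also at most $T$, Theorem 2 follows. ∎

### C.2 Polynomial Boundaries

**Lemma C.2.** *Fix the data, a vector $\phi$, and $w,\gamma>0$. The probability over $\xi$ that $\langle\theta,\phi\rangle>w$, $\langle\theta^+,\phi\rangle\le0$ and $g\le2\gamma$ all hold is at most $2\gamma\|\phi\|_1/(\eta w)$.*

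*Proof.* We may assume that both halfspaces meet $\Theta$. Define
$$\Psi(\xi)=\inf_{\langle\vartheta,\phi\rangle\le0}G_\xi(\vartheta)-\inf_{\langle\vartheta,\phi\rangle>w}G_\xi(\vartheta).$$
By (C.1), the event implies $0\le\Psi(\xi)\le2\gamma$. For $s\ge0$ we have $\Psi(\xi+s\phi)\ge\Psi(\xi)+\eta ws$. Thus, for $s>2\gamma/(\eta w)$,
$$\mathbb P(\Psi(\xi)\ge0)\le\mathbb P(\Psi(\xi+s\phi)>2\gamma)\le\mathbb P(\Psi(\xi)>2\gamma)+s\|\phi\|_1 .$$
Let $s$ decrease to $2\gamma/(\eta w)$. ∎

*Proof of Theorem 4.* Write $f_{\theta,j}(z)=\langle\theta,\phi_j(z)\rangle$, where $\|\phi_j(z)\|_1\le dB^r$. Let $X$ count the rounds of the epoch in which some sign differs between $\theta$ and $\theta^+$. Then $g\le n\|\theta-\theta^+\|_1+X$. For each power of two $\gamma$ with $1\le\gamma\le n$, let $E_\gamma=\{\gamma<g\le2\gamma,\ g\le2X\}$. We have
$$g\le2n\|\theta-\theta^+\|_1+1+\sum_\gamma2\gamma\,\mathbb I[E_\gamma].\tag{C.4}$$

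Fix $\gamma$ and set $w=(\sigma\gamma/(16nJ))^r$. Let $X_{\rm near}$ count the rounds in which $|f_{\theta,j}(z_t)|\le w$ for some $j$. Let $X_{\rm far}$ count the other rounds that contribute to $X$. On $E_\gamma$, one of these two counts is at least $\gamma/4$.

The parameter $\theta$ is determined by $\xi$ and the earlier epochs. Smoothness and (C.3) therefore give $\mathbb P(X_{\rm near}\ge\gamma/4)\le e^{-\gamma/8}$. Applying Lemma C.2 to each $\pm\phi_j(z_t)$, and then Markov's inequality, gives
$$\mathbb P(X_{\rm far}\ge\gamma/4,\ g\le2\gamma)\le\frac{16nJdB^r}{\eta w}=\Big(\frac{\gamma_0}\gamma\Big)^r,\qquad \gamma_0=\frac{16nJB}\sigma\Big(\frac{16nJd}\eta\Big)^{1/r}.$$
Since $\min\{1,x^r\}\le x$, the sum in (C.4) has expectation at most $C+2\gamma_0\log_2(2n)$. Lemma C.1 and the AM–GM inequality yield
$$\mathbb Eg\le32n^2d^2D/\eta+C+4\gamma_0\log_2(2n).$$

Take $S'=\lfloor\min\{S,T^{(r+1)/(r+2)}\}\rfloor$, $n=\lceil T/S'\rceil$ and $\eta=n(S')^{r/(r+1)}$. Up to the stated factors, (C.2) is at most $S'+T(S')^{-1/(r+1)}\le CP_r(T,S)$. ∎

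## D Proof of Lemma 4.1

The first claim follows from $|f_0(Z)-u|\le\omega+(1+\omega)^r-1\le2^r\omega$.

For the second, we use the multivariate Remez inequality (Brudnyi and Ganzburg, 1973). If $X$ is uniform on a convex body $K\subset\mathbb R^m$ and $q\ne0$ has degree at most $r$, then
$$\mathbb P\big(|q(X)|\le\epsilon\sup\nolimits_K|q|\big)\le4m\,\epsilon^{1/r}.\tag{D.1}$$

*Step 1: reducing the dimension.* Let $\mathrm{coeff}_r(q)=1$. Some degree-$r$ monomial has a coefficient of magnitude at least $(l+r+1)^{-r/2}$. Conditioning on the $v_i$ absent from that monomial leaves this coefficient unchanged. After rescaling $q$, at a cost of $\sqrt{l+r+1}$ in the final bound, we may assume $l\le r$.

The law of $v$ is now at most a constant times that of $v'+\omega\zeta'$, where $v'$ and $\zeta'$ are independent and uniform on $[-4,4]^l$ and $[-1,1]^l$. It therefore suffices to treat a uniform point in the cube of radius $\omega$ around
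$$\Phi=(x,\ x_1\cdots x_r+u,\ v').$$

*Step 2: restricting to a hypersurface.* For fixed $u$, the polynomial $q_u(x,v')=q(\Phi)$ has degree at most $r$ in each variable. It vanishes identically exactly when $f_0-u$ divides $q$. Since $f_0-u$ has degree $r$, this means $q\in\mathbb R(f_0-u)$. Compactness gives
$$\sup|q_u|\ge c\,\mathrm{dist}\big(q,\mathbb R(f_0-u)\big)\qquad(u\in[-3,3]).$$
Here the supremum is over $[0,1]^r\times[-4,4]^l$, and distance is measured between coefficient vectors.

For $u,u'\in[-3,3]$, the angle between the lines $\mathbb R(f_0-u)$ and $\mathbb R(f_0-u')$ is at least $c|u-u'|$. Choose $u_0\in[-3,3]$ whose line makes the smallest angle with $q$. The triangle inequality for angles, together with $\|q\|\ge1$, gives $\sup|q_u|\ge c|u-u_0|$.

*Step 3: anti-concentration at the center.* Let $U_0,\dots,U_{2r}$ be independent and uniform on $[0,1]$. By assumption, $|u-u_0|^{1/r}$ stochastically dominates $U_0/A$.

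Given $u$, start at a maximizer of $|q_u|$ and replace its coordinates by the random ones, one at a time. By (D.1) with $m=1$, each new value of $|q_u|^{1/r}$ conditionally dominates the previous value times $U_i/4$. Hence $Y=|q(\Phi)|^{1/r}$ dominates $cW/A$, where $W=U_0\cdots U_{2r}$.

*Step 4: averaging over the small cube.* The supremum of $|q|$ on the cube around $\Phi$ is at least $|q(\Phi)|$. It is also at least $c\omega^r$, because the top-degree coefficients of $q(\Phi+\omega\,\cdot)$ have norm $\omega^r$. The hypothesis on $u$ forces $A\ge1/3$. So (D.1) bounds the probability that $|q|\le\epsilon$ by
$$C\epsilon^{1/r}\,\mathbb E\frac1{\max\{Y,\omega\}}\le CA\epsilon^{1/r}\,\mathbb E\frac1{\max\{W,\omega\}}\le CA\epsilon^{1/r}\log^{2r+1}(1/\omega).$$
The last step uses that $W$ has density $\log^{2r}(1/s)/(2r)!$ on $(0,1)$. ∎

## E Proof of Theorem 3

Set
$$m=\big\lceil128\min\{S^{1/(r+1)},T^{1/(r+2)}\}\big\rceil,\qquad w=\frac1{8m^r},\qquad a=\frac1{4m}.$$
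The parameter set is the union of $m$ *triples* $\{i/m-w,\ i/m,\ i/m+w\}$, for $i\in[m]$. The boundary polynomial is $(f_0-\theta)/\mathrm{coeff}_r(f_0)$. A context is $z=(Z,v)$, and
$$\ell(\theta,z)=\mathbb I[\mathrm{sign}(f_0(Z)-\theta)\ne\mathrm{sign}(v)].$$

The coefficient vector is affine in $\theta$, so a linear perturbation of it is an affine function of $\theta$. Let $L$ be the cumulative loss at the start of an epoch. Let $V$ be the set of $\theta$ for which $(\theta,L(\theta))$ is a vertex of the lower convex hull of the graph of $L$. Throughout the epoch, a linearly perturbed leader plays in $V$.

### E.1 The Adversary

Each round draws a uniform sign $s$, draws $v$ uniformly from $-s[0,1]$, and forms $Z$ as in Lemma 4.1 with $\omega=2^{-r-3}w$. There are two ways to choose $u$.

- In an *idle* round, $u$ is uniform on $[-3,-2]$. All parameters have the same loss, with mean $1/2$.
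- In an *attack on $\theta^*$*, $u$ is uniform on $\theta^*+s[w/4,3w/4]$. Then $f_0(Z)-\theta^*\in s(0,w)$, so $\theta^*$ always errs. Every other parameter makes a prediction that does not depend on $s$, and errs with probability $1/2$.

At the start of each epoch, the adversary computes $V$ and tosses fair coins $\chi_1,\dots,\chi_m$. In each round it independently selects one of the following slots.

- Each parameter $\theta$ has a slot of probability $a$. This slot attacks $\theta$ if $\theta\in V$, and is otherwise idle.
- Each triple $i$ has an extra slot of probability $a/8$. This slot attacks $i/m$ if $\chi_i=1$, and is otherwise idle.
- The remaining probability goes to an idle slot.

If $\pi(\theta)\le2a$ is the total probability of attacking $\theta$, then the conditional mean loss of $\theta$ is $\frac12+\frac12\pi(\theta)$.

To check smoothness, let $\mu$ be the equal mixture of the uniform laws on $[-3,-2]$ and on $\bigcup_i[i/m-2w,\ i/m+2w]$. The conditional law of $(u,v)$ is at most a constant times $\mu\otimes\mathrm{Unif}[-1,1]$. An interval of radius $t\le1$ has $\mu$-mass at most
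$$C\big(t+m^{-1}\min\{1,t/w\}\big)\le Ct^{1/r}.$$
Lemma 4.1 gives $1/\sigma\le C\log^{2r+1}T$.

### E.2 Counting Vertices

**Lemma E.1.** *In every epoch, $\mathbb E|V|\le3m-m/8$.*

*Proof.* Let
$$\Delta_i=L(i/m-w)-2L(i/m)+L(i/m+w),\qquad\lambda=\max\{1,\lfloor na/8\rfloor\}\ge\frac n{64m}.$$
Call triple $i$ *full* if all its points are in $V$. A full triple has $\Delta_i>0$. Call a full triple *sharp* if $\Delta_i\ge\lambda$.

We first show that $\mathbb P(0<\Delta_i<\lambda)\le3/4$. In the first epoch $\Delta_i=0$, and if $\lambda=1$ the claim follows from integrality. Otherwise, note that an attack on $i/m$ lowers $\Delta_i$ by exactly one, while an idle round leaves it unchanged. Condition on all the adversary's earlier random draws except the coin $\chi_i$ of the preceding epoch. The two possible values of $\Delta_i$ differ by the number of times the extra slot $i$ was selected in that epoch. This number is $\mathrm{Bin}(n,a/8)$, so it is at least $\lambda$ with probability at least $1/2$. In that case at most one of the two values lies in $(0,\lambda)$, which proves the claim.

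Next we count sharp triples. Let $\mathcal R=\max L-\min L$. After $t$ rounds, $L(\theta)-t/2$ is a drift in $[0,Ta]$ plus a martingale whose increments lie in intervals of length one. The Azuma–Hoeffding bound gives
$$\mathbb E\mathcal R\le Ta+\sqrt{2T\log(3m)}\le T/m$$
for large $T$, since $m=O(T^{1/3})$.

The slope of the lower hull jumps by at least $\lambda/w$ at the center of each sharp triple, and these centers are at least $1/m$ apart. If $k$ of them lie strictly on one side of a minimizer of $L$, then $\mathcal R\ge\binom k2\lambda/(wm)$. There are therefore at most $3+2\sqrt{2\mathcal Rwm/\lambda}$ sharp triples. By Jensen's inequality, their expected number is at most
$$3+\sqrt{\frac T{\lambda m^r}}\le3+m\sqrt{\min\Big\{\frac T{m^{r+2}},\frac{64S}{m^{r+1}}\Big\}}\le3+\frac m{16}\le\frac m8.$$
The expected number of full triples is thus at most $3m/4+m/8$. Every other triple has a point outside $V$. ∎

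### E.3 Concluding the Proof

The learner's choice always satisfies $\pi(\theta_t)\ge a$. By Lemma E.1, the average of $\pi$ over the $3m$ parameters has expectation at most
$$\frac{a(3m-m/8)+ma/16}{3m}=a-\frac a{48}.$$
The best parameter in hindsight does at least as well as the average one. Therefore
$$\mathbb E[\mathrm{Reg}_T]\ge\frac{Ta}{96}=\frac T{384m}\ge cP_r(T,S).\qquad∎$$

## F Proof of Theorem 5

Take $d=3k$ as in Appendix B, and let $\Lambda=C_0d^{2r+3}$ for a large constant $C_0$. We embed the game of Lemma B.3 with $\beta=1/r$ and $\bar\alpha=L^{1/r}/(\Lambda\sigma)\ge1$. Encode each of the $2Nb$ possible labeled examples by a distinct $e\in\{0,1\}^k$.

**The dynamics.** States lie in $\mathbb R^r\times\mathbb R$ and inputs in $\mathbb R^d\times\mathbb R^k$. The allowed plans have $\bar u_1=(\theta,0)$ with $\theta\in\Theta$, and $\bar u_2=\bar u_3=0$. Define
$$I=\{t\in[0,1]:\mathrm{dist}(t,2\delta\mathbb Z)\le\delta/4\},\qquad W_{c,e}=(\Theta_c+I^d)\times(2e+[0,1]^k).$$
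The set $I$ has measure at least $1/8$. By (B.1), distinct sets $W_{c,e}$ are at $\ell_\infty$ distance at least $\delta/2$.

Let $W$ be the union of those $W_{c,e}$ for which codeword $c$ errs on example $e$. Put
$$\lambda=\min\{1,L\delta/4\},\qquad\psi(u)=\lambda\max\{0,\ 1-4\,\mathrm{dist}_\infty(u,W)/\delta\}.$$
Then $\psi$ is $L$-Lipschitz, equals $\lambda$ on $W$, and vanishes on the other sets $W_{c,e}$. Any point is at distance less than $\delta/4$ from at most one $W_{c,e}$. So one evaluation of $F$ suffices to evaluate $\psi$ anywhere.

There are two modes, $+$ and $-$, with scores $\pm f_0(x)/\sqrt2$. Thus $\gamma\ge1$. The maps are
$$g_{1,\pm}(x,u)=(0,\psi(u)),\qquad g_{2,+}=(0,2),\qquad g_{2,-}=(0,-1),\qquad g_{3,\pm}=0.$$
The cost is the last coordinate of $x_3$, clipped to $[0,1]$. For a fixed mode sequence, $x_2$ is the only state that depends on the plan, and it is $L$-Lipschitz.

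**The noise.** The initial state and all noise after the first step are independent and uniform on unit cubes. The cost is then one if the second mode is $+$, and zero otherwise. That mode is determined by the sign of
$$f_0(x_2)=\psi(u_1)+f_0(\zeta_1^x).$$

When the game presents $\bot$, draw $\zeta_1^x$ uniformly from $[0,1]^r\times[-3,-2]$ and, independently, $\zeta_1^u$ uniformly from the unit cube. Then $f_0(x_2)<0$, and every plan has cost zero.

When the game presents $e$, draw $\zeta_1^u$ uniformly from $I^d\times(2e+[0,1]^k)$. Independently, let $\zeta_1^x$ be the vector $Z$ of Lemma 4.1, with its offset $u$ uniform on $[-3\lambda/4,-\lambda/4]$ and $\omega=2^{-r-3}\lambda$. Then $f_0(\zeta^x_1)\in(-\lambda,0)$. A plan with $\theta\in\Theta_c$ has $u_1\in W_{c,e}$, so its cost is one exactly when $c$ errs on $e$.

In both cases, all states and inputs have $\ell_1$ norm $O(d)$.

**Smoothness.** Applying Lemma 4.1 to polynomials in $v$ alone shows that each uniform law on a cube above has inverse smoothness at most $C\sqrt d$. When an example is presented, the lemma applies to $(\zeta_1^x,\zeta_1^u)$ with $A=(4/\lambda)^{1/r}$ and $\log(1/\omega)\le Cd$.

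Given the past, an example is presented with probability at most $p$. Since $p=\min\{1,\bar\alpha N^{-1/(2r)}\}$ and $\Lambda\sigma\le1$,
$$p\lambda^{-1/r}\le\max\Big\{1,\ \frac{(8d)^{1/r}}{\Lambda\sigma}\Big\}\le\frac{8d}{\Lambda\sigma}.$$
The conditional law of $(\zeta_1^x,\zeta_1^u)$ therefore has inverse smoothness at most
$$C\sqrt d+Cd^{2r+3/2}\,p\lambda^{-1/r}\le\frac{Cd^{2r+3}}{\Lambda\sigma}\le\frac1\sigma,$$
provided $C_0$ is large enough.

**The reduction.** Every plan has the same loss as the corresponding parameter in the game. The noise can be generated from the revealed example and fresh randomness. Each simulator call costs at most one evaluation of $F$, and each oracle call on plans is an oracle call on $\Theta$. An $(S,Q)$-planner thus yields an $(S,Q)$-learner with the same regret. Lemma B.3 and averaging over the hidden variables complete the proof. ∎
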